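# Self-Stabilization as a Speed Limit: Relaxed Steepest Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent with exact line search can need order $\kappa$ iterations on a quadratic with condition number $\kappa$. Multiplying each step by a fixed factor $\omega\in(0,1)$ makes the slow zigzag unstable, and in experiments the method becomes chaotic and much faster. Polyak's step size follows the same recursion with $\omega=1/2$. It has remained open whether this speedup improves the dependence on $\kappa$ once exceptional initializations are excluded.

We show that the answer depends on the dimension. In dimension two, a random start reaches any fixed accuracy in $O(\sqrt\kappa)$ steps with high probability. In dimension three and above, for every $\omega\in(0,1)$, there is an open set of problems and initializations on which order $\kappa$ steps are necessary. This set does not shrink with $\kappa$, and the bound survives small perturbations of every step size. The mechanism resembles the *self-stabilization* identified by Damian, Nichani and Lee: growth in the unstable directions lowers the effective sharpness. We prove that this feedback can close into an attracting cycle whose steps stay bounded as $\kappa\to\infty$.

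## 1 Introduction

### 1.1 Steepest Descent with Relaxation

Let $L(\theta)=\frac12\theta^TA\theta-b^T\theta$ on $\mathbb R^d$, where $A$ is positive definite with condition number $\kappa$. Write $L^\star$ for its minimum and $g_t=\nabla L(\theta_t)$.

**Definition 1.** Steepest descent with relaxation $\omega\in(0,2)$ is the iteration
$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \eta_t=\omega\frac{\|g_t\|^2}{g_t^TAg_t}.\tag{1}$$
We call $\eta_t\lambda_{\max}(A)$ the *effective sharpness*. A step amplifies the top eigendirection when this exceeds $2$.

Exact line search is the case $\omega=1$. The Kantorovich inequality gives the standard guarantee.

**Lemma 1 (Relaxed Descent Lemma [11, 16]).**
$$L(\theta_{t+1})-L^\star\le\Big(1-\omega(2-\omega)\frac{4\kappa}{(1+\kappa)^2}\Big)\big(L(\theta_t)-L^\star\big).$$

This bound is best at $\omega=1$, but the observed behavior is quite different.

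**Zigzagging.** For $\omega\ge1$, the gradients typically end up alternating between two directions, and the loss contracts by only $1-\Theta(1/\kappa)$ per step [1, 15].

**Chaotic Speedup.** For $\omega<1$ and large $\kappa$, the zigzag exists but is unstable. The step sizes fluctuate irregularly, some are very long, and convergence is much faster [3, 6, 15].

Lemma 1 is therefore tight for $\omega<1$, but the example that shows this disappears under perturbation. We ask whether some fixed $\omega$ achieves $o(\kappa)$ complexity on every quadratic from a generic or random start.

### 1.2 Self-stabilization: An Obstruction to Acceleration

Damian, Nichani and Lee [5] explained why gradient descent with a fixed step hovers at the edge of stability. The squared amplitude of the unstable mode lowers the sharpness, while slow progress in the remaining directions raises it. They reduced this loop to two variables and coupled the true iterates to the reduced system.

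In their setting the feedback comes from a third derivative. A quadratic has none, but the line search plays the same role. Throughout, $s:=1-\omega$.

**Lemma 2 (Feedback Law).** If $A=\operatorname{diag}(0,1)$ and $g\propto(1,x)$, the effective sharpness is $\omega(1+x^{-2})$ and the next amplitude is
$$B(x)=sx-\omega/x.$$
For $\omega\in(0,1)$, the map $B$ expands the angle $\arctan x$ by at least $1/\max(s,\omega)>1$, and the points whose orbit reaches $0$ are dense.

*Proof.* The formulas follow from (1). In the angle variable, the derivative of $B$ is $(sx^2+\omega)/(s^2x^2+\omega^2)$. An interval whose images all avoided $0$ would thus grow beyond length $\pi$. ∎

With one curved mode, the feedback always overcorrects. The amplitude is thrown close to $0$, where the steps are long, and this is the source of the speedup. Our main observation is that a second curved mode can make the feedback stabilizing. The steps then remain bounded, and a direction of curvature $1/\kappa$ takes order $\kappa$ steps to converge.

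Section 4 describes the resulting cycle. Section 5 derives its predicted dynamics and states the lower bound for $d\ge3$ and the accelerated bound for $d=2$. Appendix A contains the proofs.

## 2 Related Work

Akaike [1] proved that exact line search converges to a two-direction zigzag. Pronzato, Wynn and Zhigljavsky [15] studied fixed relaxation as a dynamical system and found stable cycles, period doubling and chaos. For fixed $\omega<1$, the zigzag is stable only for a bounded range of $\kappa$. Raydan and Svaiter [16] proved convergence under relaxation and proposed random factors. Van den Doel and Ascher [6] documented the link between chaos and speed. MacDonald, Murray and Tappenden [11] proved worst-case rates for a family of relaxed methods. Recently, Chehab, Kemlin, Raydan and Saad [3] noted that fixed under-relaxation beats these rates in practice, and that its chaotic behavior makes it hard to analyze.

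For Polyak's step size [14], He et al. [9] proved that the rate $1-\Theta(1/\kappa)$ is tight, and showed that floating-point errors let the method escape their worst case. We know of no earlier lower bound of order $\kappa$ on quadratics, for any fixed $\omega<1$, that holds on a set of starts of size independent of $\kappa$. Schedules that use bounds on the spectrum can attain $O(\sqrt\kappa)$ [2, 17].

The edge of stability was documented by Cohen et al. [4]. From [5] we take the feedback viewpoint and its terminology, and our rescaling in Lemma 4 resembles their coupling to a two-variable predicted system. Our proofs adapt classical ideas from dynamics: sinks near homoclinic orbits of dissipative saddles [8, 13], escape rates of quadratic maps [7], and variation estimates for expanding maps [10]. Our homoclinic orbit passes through a singularity of the map, so we construct the sinks directly.

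## 3 Setup

The gradients satisfy $g_{t+1}=(I-\eta_tA)g_t$. This recursion acts on directions, and in an eigenbasis it commutes with sign changes of the coordinates. We therefore ignore signs when speaking of periodic orbits. A periodic orbit is *attracting* if all of its multipliers have modulus less than one.

We first study the limit $\kappa=\infty$, with $A_0=\operatorname{diag}(0,\varepsilon,1)$. We call the three modes *flat*, *middle* and *top*. The parameter $\varepsilon$ will eventually be fixed in terms of $\omega$ alone. For $g\propto(1,z,x)$, one step is
$$F_\varepsilon(z,x)=\big((1-\varepsilon\eta)z,\,(1-\eta)x\big),\qquad \eta=\omega\frac{1+z^2+x^2}{\varepsilon z^2+x^2}.\tag{2}$$
This map is singular only at the origin, and it equals $B$ on each axis.

When the flat mode is relatively small, we use $w=x/\sqrt{1+z^2}$, $p=1/(1+z^2)$ and $q=1-p$. Then (2) becomes
$$\eta=\omega\frac{1+w^2}{\varepsilon q+w^2},\qquad D=p+q(1-\varepsilon\eta)^2,\qquad w'=\frac{(1-\eta)w}{\sqrt D},\qquad p'=\frac pD.\tag{3}$$
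These formulas extend to the invariant line $p=0$, where the flat mode is absent. Unless stated otherwise, $\omega\in(0,1)$ is fixed and constants may depend on it.

## 4 The Self-stabilization Property of Relaxed Steepest Descent

### 4.1 The Four Stages of the Slow Cycle: A Heuristic Derivation

This section motivates the construction and is not used in the proofs.

**Stage 1: Sharpening.** The curved modes start out large and decay. The share of the flat mode grows, which lowers the Rayleigh quotient. For suitable $\varepsilon$, one step nearly annihilates the top mode, and a later step nearly annihilates the middle mode.

**Stage 2: Blowup.** The point $(z,x)$ is now at a small distance $\rho$ from the origin. The next step has length of order $\rho^{-2}$ and inflates both curved modes to order $\rho^{-1}$.

**Stage 3: Self-Stabilization.** The flat mode is again negligible. If $w=\sqrt\varepsilon\,\xi$ with $\varepsilon$ small, then (3) gives
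$$|w'|\approx\frac1{\sqrt\varepsilon}\cdot\frac{\omega\xi}{s+\xi^2}.$$
The right side is stationary at $\xi=\sqrt s$. There, an increase in the top amplitude shortens the step by just enough to cancel itself. A cycle through this point rapidly erases errors in the ratio of the curved modes.

**Stage 4: Return.** The curved modes decay along this inner cycle until Stage 1 resumes. The only information left from the previous round is the size of the blowup. If that size is also stationary with respect to perturbations, the whole loop attracts.

### 4.2 Meeting the Requirements with One Parameter

We need a stable inner cycle, a near miss of the origin, and a stationary blowup. The only free parameter is $\varepsilon$, so we choose it at three successively finer scales. Stability of the inner cycle holds on an interval. Inside that interval, Lemma 2 supplies a value $\varepsilon_*$ at which Stage 1 hits the origin exactly. Values close to $\varepsilon_*$ then produce near misses of every small size.

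## 5 The Predicted Dynamics and Theoretical Results

### 5.1 Notation

By Koenigs' linearization theorem [12], there is an odd function $\psi(Y)=Y+O(1/Y)$, holomorphic for large $|Y|$, with $\psi(sY)=B(\psi(Y))$. This identity extends $\psi$ meromorphically to $Y\ne0$. The map $B:(0,\infty)\to\mathbb R$ is an increasing diffeomorphism, and the successive positive preimages of $0$ tend to infinity. Hence there is $Y_*>0$ with
$$\psi(Y_*)=0,\qquad\psi'(Y_*)>0,\qquad\psi(s^{-j}Y_*)>0\quad(j\ge1).$$

**Definition 2.** Let
$$D_0(\xi,p)=p+q\Big(1-\frac{\omega}{q+\xi^2}\Big)^2,\qquad Y(\xi,p)=\frac{\omega\xi}{(q+\xi^2)\sqrt{D_0}},\qquad h(Y,a)=\frac{\psi(Y/a)}a.$$

Expanding the square gives
$$\frac{\omega^2}{Y^2}=\xi^2+2sq+\frac{m(p)}{\xi^2},\qquad m(p)=s^2q^2+\omega^2pq.\tag{4}$$
Thus $Y(\cdot,p)$ has a nondegenerate maximum at $\xi_c(p)=m(p)^{1/4}$, and $\xi_c(0)=\sqrt s$. Set
$$Y_c=Y(\sqrt s,0),\qquad a_*=\frac{Y_c}{Y_*},\qquad\Lambda=\frac1{D_0(\sqrt s,0)}=\Big(\frac{1+s}{2s}\Big)^2>1.$$
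Derivatives written without arguments are evaluated at these base values. We have $h_Y>0$, $h_a<0$, and $\sigma:=-\frac12h_YY_{\xi\xi}>0$.

### 5.2 The Equations Governing the Inner Cycle

For a large integer $N$, write $M=s^{-N}$, $\sqrt\varepsilon=a/M$ and $w=\sqrt\varepsilon\,\xi$. Let $\Phi_N$ consist of $N+1$ steps of (3), followed by $w\mapsto-w$.

**Lemma 3 (Return Map).** On a fixed complex neighborhood of $(\xi,p,a)=(\sqrt s,0,a_*)$, the map $\Phi_N$ is holomorphic for large $N$ and satisfies
$$\xi'=M\big[h(Y(\xi,p),a)+O(N/M^2)\big],\qquad p'=p\big[D_0(\xi,p)^{-1}+O(N/M^2)\big].$$

Since $h_a\neq0$, there are real $a_N\to a_*$ for which $\Phi_N$ fixes $(\sqrt s,0)$. We magnify a neighborhood of this point.

**Definition 3.** Let $M_1=M^2$ if $\omega\ne2/3$, and $M_1=M$ if $\omega=2/3$. Define coordinates $(u,k)$ and a parameter $\nu$ by
$$\xi=\xi_c(p)-\frac u{\sigma M},\qquad p=\frac k{M_1},\qquad a=a_N-\frac{c(\nu)}{\sigma h_aM^2},\qquad c(\nu)=\frac\nu2-\frac{\nu^2}4.$$

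Here $u$ measures the error in the top amplitude, and $k$ measures the share of the flat mode.

**Lemma 4 (Coupling).** There are real constants $\alpha\neq0$ and $\beta$ such that, as $N\to\infty$, the map $\Phi_N$ satisfies
$$u'=u^2+c(\nu)+\alpha k+\beta k^2+o(1+|u|^2+|k|^2),\qquad k'=\Lambda k\,\big(1+O(M^{-1/4})\big).\tag{5}$$
The errors are uniform over complex $|u|\le M^{3/4}$, $|k|\le M^{1/4}$ and bounded $\nu$.

We call (5) without its error terms the *predicted dynamics*. It has a fixed point $(\nu/2,0)$ with multipliers $\nu$ and $\Lambda$. The first measures self-stabilization, and the second measures the growth of the flat share.

### 5.3 Main Theorems

**Theorem 1 (No Acceleration for $d\ge3$).** Fix $\omega\in(0,2)\setminus\{1\}$ and $d\ge3$. There exist a singular positive semidefinite matrix $A_0$ of norm one, a nonempty open cone $\mathcal U\subset\mathbb R^d\setminus\{0\}$, and constants $\delta,C>0$ with the following property.

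Let $A$ be positive definite with $\|A-A_0\|\le\delta$, let $g_0\in\mathcal U$, and run (1) with any factors $\omega_t\in[\omega-\delta,\omega+\delta]$. Then for all $t$,
$$L(\theta_t)-L^\star\ge e^{-Ct/\kappa}\big(L(\theta_0)-L^\star\big).\tag{6}$$

The admissible matrices include every sufficiently large condition number. Together with Lemma 1, the theorem shows that reducing the excess loss by a factor $R\ge2$ takes $\Theta(\kappa\log R)$ steps on this set. The new case is $\omega<1$. The case $\omega>1$ is elementary, and $\omega=1$ is classical [1].

The restriction on the dimension is necessary.

**Theorem 2 (Acceleration for $d=2$).** Fix $\omega\in(0,1)$ and $\delta\in(0,1)$. Let $d=2$, and let the direction of $g_0$ be uniformly distributed. With probability at least $1-\delta$,
$$L(\theta_t)-L^\star\le\delta\big(L(\theta_0)-L^\star\big)\quad\text{for all }t\ge C(\omega,\delta)\sqrt\kappa.$$

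## 6 Discussion

### 6.1 Takeaways from the Predicted Dynamics

On the cycle behind Theorem 1, both curved eigenvalues satisfy $\prod_t|1-\eta_t\lambda|=1$ over a period. Both modes are thus held at the edge of stability on average. In contrast to Akaike's theorem, the middle mode never dies out.

The constants in Theorem 1 are not explicit. Our construction makes $C$ very large and $\mathcal U$ very narrow. The theorem determines the order in $\kappa$, and does not predict slow convergence on any particular benchmark.

### 6.2 Implications for Step Size Rules

**Random Data.** In high dimension, slow convergence can be overwhelmingly likely.

**Corollary 1.** Fix $\omega\in(0,2)\setminus\{1\}$. For all sufficiently large $d$ and $\kappa$, there is a matrix $A$ with condition number $\kappa$ such that, for $\theta_0=0$ and $b\sim N(0,I_d)$, inequality (6) holds for all $t$ with probability at least $1-e^{-cd}$. All constants depend only on $\omega$.

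**Polyak's Step Size.** Let $\eta_t=(L(\theta_t)-L^\star)/\|g_t\|^2$. The vectors $v_t=A^{-1/2}g_t$ obey the gradient recursion of (1) with $\omega=1/2$, and $v_t^TA^{-1}v_t=\|\theta_t-\theta^\star\|^2$. For the matrices of Theorem 1 and $v_0\in\mathcal U$, we obtain
$$\|\theta_t-\theta^\star\|^2\ge e^{-Ct/\kappa}\|\theta_0-\theta^\star\|^2.$$
Small relative errors in the step sizes cannot remove this behavior. Theorem 2 transfers in the same way, with the direction of $v_0$ uniform.

**Minimal Residual Steps.** For $\eta_t=\omega\,g_t^TAg_t/\|Ag_t\|^2$, take $v_t=A^{1/2}g_t$. Both theorems then apply to $\|g_t\|^2$.

## 7 Future Work

### 7.1 Typical Spectra

We choose the spectrum adversarially, within an open set. It would be useful to know whether slow cycles can occur for natural families such as discrete Laplacians.

### 7.2 High Accuracy in the Plane

Theorem 2 fixes the accuracy before letting $\kappa$ grow. It does not determine the asymptotic rate at fixed $\kappa$, which depends on the critical orbits of a one-dimensional map.

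## A Proofs

We use two standard local results.

* **Koenigs' theorem.** A one-variable holomorphic map is holomorphically conjugate to its linear part near a repelling fixed point. The normalized conjugacy depends holomorphically on parameters.
* **The unstable manifold theorem.** A saddle of a two-variable holomorphic map has a holomorphic local unstable curve. This curve depends holomorphically on parameters, and continuously on the map under uniform convergence.

Uniform bounds on complex neighborhoods give bounds on derivatives by Cauchy's estimates. We use this without further comment.

### A.1 Properties of the Return Map

**Proof of Lemma 3.** At the first step, $\varepsilon\eta=\omega/(q+\xi^2)+O(\varepsilon)$. Hence
$$w_1=-\frac{MY(\xi,p)}a(1+O(\varepsilon)),\qquad p_1=p\big(D_0^{-1}+O(\varepsilon)\big).$$
Whenever $w$ is bounded away from zero and $p$ is bounded, (3) gives
$$w'=B(w)+O(|\varepsilon w|),\qquad p'=p(1+O(\varepsilon)).$$
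Let $\chi=\psi^{-1}$ near infinity. Then $\chi(w_1)=w_1(1+O(\varepsilon))$, and $\chi(w')=s\chi(w)(1+O(\varepsilon))$ while $|w|$ exceeds a fixed constant. For a large fixed $j$, it follows that
$$\chi(w_{N+1-j})=-s^{-j}\frac Ya(1+O(N\varepsilon)).$$
If the neighborhood is small, the remaining $j$ steps start near the nonzero points $-\psi(s^{-i}Y_*)$, $i=j,\dots,1$. Therefore $w_{N+1}=-\psi(Y/a)+O(N\varepsilon)$ and $p_{N+1}=p_1(1+O(N\varepsilon))$. Dividing $-w_{N+1}$ by $a/M$ proves the lemma. ∎

**Proof of Lemma 4.** In the stated range, $(\xi,p,a)$ is within $O(M^{-1/4})$ of $(\sqrt s,0,a_N)$. This gives the formula for $k'$. It also shows that the bracketed error for $\xi'$ in Lemma 3 changes by $O(NM^{-9/4})$ between these two points. Thus
$$u'=\sigma M\big(\xi_c(p')-\sqrt s\big)-\sigma M^2\big[h(Y,a)-h(Y_c,a_N)\big]+o(1).$$
Put $v(p)=Y(\xi_c(p),p)$. The bracket equals
$$(h_Y+o(1))\Big[\big(\tfrac12Y_{\xi\xi}+o(1)\big)\frac{u^2}{\sigma^2M^2}+v(p)-v(0)\Big]+(h_a+o(1))(a-a_N).$$
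The terms in $u$ and $a$ contribute $u^2+c(\nu)$. By (4), $\omega^2/v^2=2sq+2\sqrt m$, whose derivative at $p=0$ is $(\omega^2-4s^2)/s$.

If $\omega\neq2/3$, then $v'(0)\neq0$. Since $p=k/M^2$, we obtain (5) with $\alpha=-\sigma h_Yv'(0)$ and $\beta=0$.

If $\omega=2/3$, then $v'(0)=0$, but $m'(0)=2s^2$ and so $\xi_c'(0)\neq0$. Since $p=k/M$, we obtain (5) with $\alpha=\sigma\Lambda\xi_c'(0)$ and $\beta=-\sigma h_Yv''(0)/2$. ∎

### A.2 Proof of Theorem 1

We need three lemmas, which are proved in Section A.3. Let $u=U(k;\nu)$ be the unstable curve of the fixed point $(\nu/2,0)$ of the predicted dynamics.

**Lemma 5 (Escape).** Every open interval $J\subset(-1,1)$ contains a point $\nu_0$ with the following property. For each $k_0=\Lambda^{-j}$, $j\geq0$, suitable branches of $2^{-n}\log U(\Lambda^nk;\nu)$ converge uniformly on a complex neighborhood of $(\nu_0,k_0)$. The limit $\mathcal G$ is real at real points, and $\mathcal G>0$ and $\partial_\nu\mathcal G\ne0$ at $(\nu_0,k_0)$.

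**Lemma 6 (Exact Hit).** There exist $N$ and $\varepsilon_*\in(0,\omega)$ such that, at $\varepsilon=\varepsilon_*$:

1. $\Phi_N$ has a saddle on $p=0$, with multiplier $\nu_*$ along this line and transverse multiplier $\Lambda_*>1$, where $0<|\nu_*|\Lambda_*<1$.
2. Within $p=0$, the saddle attracts a bounded invariant open interval $I$ whose closure lies in $w>0$. One endpoint is a repelling fixed point, and the other maps to it. The transverse multiplier at this fixed point exceeds $\Lambda_*$.
3. Let $\gamma_\varepsilon(k)$ parametrize the local unstable curve of the saddle. For some $T$ and $k_*>0$, the map $(\varepsilon,k)\mapsto F_\varepsilon^T(\gamma_\varepsilon(k))$ sends $(\varepsilon_*,k_*)$ to $(z,x)=(0,0)$ and has invertible derivative there.

**Lemma 7 (Closing the Loop).** There are values of $\varepsilon$ arbitrarily close to $\varepsilon_*$ for which $F_\varepsilon$ has an attracting periodic orbit in $\mathbb R^2\setminus\{0\}$.

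**Proof of Theorem 1.** For $\omega<1$, take the orbit of Lemma 7, with eigenvalues $0,\varepsilon,1$. For $\omega>1$, use eigenvalues $0,1$. The point with $x^2=\omega/(2-\omega)$ satisfies $B(x)=-x$ and $B'(x)=3-2\omega\in(-1,1)$, so it gives an attracting orbit.

Complete the diagonal matrix $A_0$ with copies of an eigenvalue $\lambda\in(0,1)$ such that $\lambda\eta_t<1$ along the orbit. The step size is even in the new coordinates, so the new multipliers are $\prod_t(1-\lambda\eta_t)\in(0,1)$. The orbit remains attracting in projective space.

The orbit and its sign changes therefore have an open neighborhood $\mathcal U$ whose closure is mapped into $\mathcal U$. We take it invariant under sign changes. We also take it so small that, on its closure, the Rayleigh quotient and the flat coordinate of a unit vector are bounded away from zero. By compactness, there is $\delta>0$ such that $\mathcal U$ remains forward invariant under every step with $\|A-A_0\|\le\delta$ and $|\omega_t-\omega|\le\delta$, and such that all these steps satisfy $\eta_t\le C$.

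Let $\mu$ be the least eigenvalue of $A$, with unit eigenvector $v$. After decreasing $\delta$, the other eigenvalues are bounded below, $C\mu\le1/2$, and $|v\cdot g|\ge c\|g\|$ on $\mathcal U$. Since $2(L-L^\star)=g^TA^{-1}g$,
$$2(L(\theta_t)-L^\star)\ge(1-C\mu)^{2t}\frac{(v\cdot g_0)^2}{\mu},\qquad 2(L(\theta_0)-L^\star)\le(1+C'\mu)\frac{(v\cdot g_0)^2}\mu.$$
As $\mu\le(1+\delta)/\kappa$, this gives (6) for $t\ge1$. The case $t=0$ is trivial. ∎

**Proof of Corollary 1.** Take the diagonal matrix and the cone just constructed for $d=3$, and a unit vector $(r_1,r_2,r_3)\in\mathcal U$ with positive entries. Replace the eigenvalue $0$ by $1/\kappa$, and give the three eigenvalues multiplicities $dr_i^2+O(1)$. The norms of the three spectral projections of $g_t$ follow the three-dimensional recursion up to signs, with the same excess loss. By chi-squared concentration, their initial values lie in $\mathcal U$ with probability at least $1-e^{-cd}$. ∎

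### A.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 5.** The idea is that an escape rate independent of $\nu$ would force $U$ to stay bounded near a pole of its first Taylor coefficient.

The invariance equation is
$$U(\Lambda k;\nu)=U(k;\nu)^2+c(\nu)+\alpha k+\beta k^2.\tag{7}$$
Writing $U=\nu/2+\sum_{j\ge1}U_jk^j$, we get
$$(\Lambda^j-\nu)U_j=\sum_{i=1}^{j-1}U_iU_{j-i}+\alpha\mathbf 1_{j=1}+\beta\mathbf 1_{j=2}.$$
Let $\mathcal D=\{\nu\in\mathbb C:|\nu|<\Lambda^2,\ \nu\ne\Lambda\}$. On compact subsets of $\mathcal D$ the divisors are bounded away from zero, so the series converges near $k=0$ by the usual quadratic majorant. Equation (7) then extends $U$ holomorphically to $\mathbb C\times\mathcal D$. Note that
$$U_1=\frac{\alpha}{\Lambda-\nu}.\tag{8}$$

*The escape rate.* For $k$ near $1$, put $u_n=U(\Lambda^nk;\nu)$ and write (7) as $u_{n+1}=u_n^2+f_n$. Let $\varrho=\sqrt\Lambda$ if $\beta=0$, and $\varrho=\Lambda$ otherwise. Then $|f_n|\asymp\varrho^{2n}$ for large $n$, uniformly on $\mathcal D$. Choose $r_n=C_0\varrho^n$ with $C_0$ so large that $|f_n|\le r_n^2/4$ and $r_{n+1}\le r_n^2/4$ for all $n\ge0$.

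If $|u_n|>r_n$ once, then this holds at all later times, and $|u_{n+1}/u_n^2-1|\le1/4$. Consequently
$$G=\lim_{n\to\infty}2^{-n}\log\max(|u_n|,r_n)$$
exists uniformly, since successive terms differ by $O((n+1)2^{-n})$. It is continuous and satisfies $\log|u_0|\le G+C$. Moreover, $G>0$ exactly when some $|u_n|>r_n$. Near such a point, $G$ is the real part of the holomorphic limit $\mathcal G=\lim2^{-n}\log u_n$. At real points $u_n$ is eventually positive, so we can take $\mathcal G$ real there.

*A constant escape rate implies boundedness.* Set $k=1$ and suppose that $G$ is constant on $J$. We claim that $u_0$ is bounded on $\mathcal D$.

If the constant is positive, then $\mathcal G$ is locally constant. The set on which $G$ is locally equal to this constant is open. It is also closed in $\mathcal D$, because $G$ is continuous and is harmonic where positive. Hence $G$ is constant on $\mathcal D$, and the claim follows.

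If the constant is zero, then $|u_n|\le r_n$ on $J$ for all $n$. For $n\ge n_0$, the two branches of $v\mapsto\sqrt{v-f_n(\nu)}$ are holomorphic for $|v|\le r_{n+1}$ and $\nu\in\mathcal D$. They take values in $|v|\le r_n$ and contract in $v$ by a factor of at least two. On $J$, the value $u_n$ is obtained from $u_{n+1}$ by one of these branches, and by continuity the choice does not depend on $\nu$. Their infinite composition converges to a bounded holomorphic function on $\mathcal D$. This function equals $u_{n_0}$ on $J$, hence on all of $\mathcal D$. Solving (7) backward proves the claim.

*The contradiction.* Continuing backward, the functions $u_{-j}=U(\Lambda^{-j};\nu)$ are bounded on $\mathcal D$. Their singularities at $\nu=\Lambda$ are therefore removable. On a small circle about $\Lambda$, the functions $\Lambda^j(u_{-j}-\nu/2)$ are bounded uniformly in $j$. By the maximum principle they are uniformly bounded inside the circle. But they converge on $\mathcal D$ to (8), which is unbounded because $\alpha\ne0$.

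Thus $G$ is nonconstant on $J$, and some $\nu_0\in J$ has $G>0$ and $\partial_\nu G\ne0$. Replacing $k$ by $\Lambda^{-j}k$ multiplies $\mathcal G$ by $2^{-j}$. ∎

**Proof of Lemma 6.** Apply Lemma 5 with $J=(0,\bar\nu)$, where $\bar\nu<1/(2\Lambda)$ is small. Restrict $\nu$ to a small neighborhood of $\nu_0$.

*Parts 1 and 2.* For large $N$, Lemma 4 gives a saddle with multipliers close to $\nu$ and $\Lambda$. This proves part 1. On $k=0$, the map is $C^1$-close to $u\mapsto u^2$ on $[-2,2]$. It thus has a repelling fixed point near $1$, with another preimage near $-1$, and the interval $I$ between them is attracted to the saddle.

The function $D_0(\xi,0)=(1-\omega/(1+\xi^2))^2$ has positive derivative at $\sqrt s$. By Lemma 3, the transverse factor $p'/p$ on $p=0$ is strictly decreasing in $\xi$, hence strictly increasing in $u$. This proves part 2.

*Reaching the axis.* Choose $k_0=\Lambda^{-j}$ small enough to lie in the domain of the local unstable curves. These curves converge to $U$ as $N\to\infty$. Let $G_0=\mathcal G(\nu_0,k_0)$, and take a small complex polydisc $\mathcal V$ about $(\nu_0,k_0)$ on which $G_0/2<\operatorname{Re}\mathcal G<5G_0/4$. For each large $n$, choose $N$ so that
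$$\log M=2^nG_0+O(1).$$
For $(\nu,k)\in\mathcal V$, let $(u_i,k_i)$ be the $i$th iterate under $\Phi_N$ of the corresponding point on the true unstable curve. We claim that, uniformly on $\mathcal V$,
$$\big(2^{-n}\log u_n,\ \Lambda^{-n}k_n\big)\longrightarrow\big(\mathcal G(\nu,k),\,k\big).\tag{9}$$

For fixed $i_0$, the true orbit converges to the predicted one up to time $i_0$. If $i_0$ is large, then $|u_{i_0}|\ge C_1(1+|k_{i_0}|)$, with $C_1$ as large as we wish. By (5), this inequality persists, and $\log u_{i+1}=2\log u_i+O(1)$, as long as Lemma 4 applies. During that time,
$$2^{-i}\log u_i=2^{-i_0}\log u_{i_0}+O(2^{-i_0}),\qquad k_i=\Lambda^ik(1+o(1)).$$
For $i\le n-1$, these estimates give $|u_i|\le M^{3/4}$ and $|k_i|\le(\log M)^{O(1)}$. By induction, Lemma 4 applies at every such step. Letting $n\to\infty$ and then $i_0\to\infty$ proves (9).

The limit in (9) has invertible derivative at $(\nu_0,k_0)$. For large $n$, the left side is therefore a real local diffeomorphism whose image contains a fixed neighborhood of $(G_0,k_0)$. The axis $\xi=0$ is given by $u=\sigma M\xi_c(p)$, and on it $2^{-n}\log u\to G_0$. Fix such an $n$. Then $(\nu,k)\mapsto(\xi_n,p_n)$ covers an open segment of the axis, with invertible derivative at the preimages.

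*Reaching the origin.* On the axis $x=0$, the coordinate $z$ evolves by $B$, independently of $\varepsilon$. By Lemma 2, some point of our segment eventually reaches the origin. Until it does, the derivative of $F_\varepsilon$ is $\operatorname{diag}(B'(z),1-\eta)$. This is invertible, since $B'>0$ and $\eta>\omega/\varepsilon>1$. Finally, $\nu\mapsto\varepsilon$ is a local diffeomorphism. This proves part 3. ∎

**Proof of Lemma 7.** The integer $N$ is now fixed. We compute the first return to a neighborhood of the point in part 3 of Lemma 6, and make both its trace and its determinant small.

*Coordinates at the saddle.* Let $e$ be the difference between $u$ and the unstable curve. Use Koenigs' theorem on that curve to replace $k$ by $\tau=k+O(k^2)$. On a small complex neighborhood, $\Phi_N$ then satisfies
$$|e'|\le r|e|,\qquad\tau'=\Lambda_\varepsilon\tau(1+O(e)),\tag{10}$$
where $r\Lambda_*<1$, and $\Lambda_\varepsilon$ is holomorphic with $\Lambda_{\varepsilon_*}=\Lambda_*$. Moving backward along the unstable curve, we may assume that the point of part 3 is $(\tau,e)=(\tau_*,0)$, with $\tau_*>0$ well inside this neighborhood.

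For $u\in I$ and $\varepsilon=\varepsilon_*$, let $\ell(u)$ be the factor $k'/k$ at $k=0$, and let $u^{(j)}$ be the iterates of $u$ on this line. Define
$$\varphi(u)=\prod_{j\ge0}\frac{\ell(u^{(j)})}{\Lambda_*}.$$
The product converges geometrically, so $\varphi$ is positive and analytic on $I$. It tends to infinity at both endpoints. Indeed, nearby orbits spend arbitrarily long near the repelling fixed point, where $\ell>\Lambda_*$, before entering a fixed compact subset of $I$.

*The near miss.* For a large integer $n$, set $\rho=\Lambda_*^{-n/2}$ and write
$$\varepsilon=\varepsilon_*+\rho t_0,\qquad\tau=\tau_*+\rho t_1,\qquad e=\rho t_2.$$
After a fixed number of steps, the orbit is at $\rho P+O(\rho^2)$ in the $(z,x)$ plane, where
$$P=t_0v_0+t_1v_1+t_2v_2.$$
By part 3 of Lemma 6, the vectors $v_0$ and $v_1$ are linearly independent. If $P=(P_z,P_x)$ has nonzero coordinates, the next step of (2) gives
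$$|w|=\frac{|P_x|}{\varepsilon_*|P_z|}+O(\rho),\qquad k=\rho^2\big(Q(P)+O(\rho)\big),\qquad Q(P)=M_1\frac{(\varepsilon_*P_z^2+P_x^2)^2}{\omega^2\varepsilon_*^2P_z^2}.$$
Let $u(P)$ be the coordinate on $p=0$ of the limiting value of $|w|$. On the cones where $u(P)\in I$, define
$$\Psi(P)=Q(P)\varphi(u(P)).$$
This function is positive, analytic and homogeneous of degree two.

The closure of $I$ corresponds to two disjoint compact intervals of slopes, one positive and one negative. At least one excludes the slope of $v_1$, and the line $v_0+yv_1$ crosses that interval of slopes on a compact interval of $y$. The function $y\mapsto\Psi(v_0+yv_1)$ tends to infinity at both ends, so it has an interior minimum at some $\bar y$. Being analytic and nonconstant, it has a derivative that changes sign at $\bar y$. Choose $\bar t_0>0$ with
$$\bar t_0^2\,\Psi(v_0+\bar yv_1)=\tau_*,$$
and restrict $(t_0,t_1,t_2)$ to a small complex neighborhood of $(\bar t_0,\bar t_0\bar y,0)$. Absolute values are continued there with fixed signs.

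*The return.* Apply $\Phi_N$ another $n$ times. After a bounded number of these applications, (10) holds with $|e|$ small. From then on $e$ decays geometrically, and the product of the factors $1+O(e)$ stays close to one. Since $\Lambda_\varepsilon^n\rho^2\to1$, induction gives $|\tau|\le4\tau_*$ up to time $n$, so (10) remains valid. At each fixed time, the factor $\tau'/(\Lambda_\varepsilon\tau)$ converges to the corresponding factor of $\varphi$. By dominated convergence, the final point is
$$\tau=\Psi_n(t_0,t_1,t_2),\qquad e=\rho^2E_n(t_0,t_1,t_2),$$
where, uniformly and hence with all derivatives on a smaller neighborhood,
$$\Psi_n\to\Psi(t_0v_0+t_1v_1+t_2v_2),\qquad E_n=O((r\Lambda_*)^n)\to0.$$
For fixed $t_0$, the return map is
$$(t_1,t_2)\longmapsto\Big(\frac{\Psi_n-\tau_*}{\rho},\ \rho E_n\Big).\tag{11}$$

*The attracting fixed point.* The fixed point equations are $\Psi_n=\tau_*+\rho t_1$ and $t_2=\rho E_n$. At the base point, the limit of $\Psi_n$ has zero derivative in $t_1$. By homogeneity, its derivative in $t_0$ is $2\tau_*/\bar t_0\ne0$. The implicit function theorem therefore solves the equations for real $(t_0,t_2)$ in terms of $t_1$, on an interval independent of $n$.

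On the limiting solution curve, $dt_0/dt_1=0$ at the base point, so $t_1/t_0$ increases through $\bar y$. The limit of $\partial_{t_1}\Psi_n$ thus changes sign along this curve. For large $n$, the intermediate value theorem gives a fixed point of (11) with $\partial_{t_1}\Psi_n=0$. At that point, the Jacobian of (11) has
$$\operatorname{trace}=\rho\,\partial_{t_2}E_n\to0,\qquad\det=-\partial_{t_2}\Psi_n\,\partial_{t_1}E_n\to0.$$
Both multipliers tend to zero. The orbit has a nonzero flat coordinate and avoids the origin, as required. ∎

### A.4 Proof of Theorem 2

Take $A=\operatorname{diag}(\mu,1)$ with $\mu=1/\kappa$. By Lemma 1 we may assume that $\mu$ is small in terms of $\omega$ and $\delta$. For $g\propto(1,y)$, the direction evolves by
$$T(y)=\frac{y(sy^2-\omega+\mu)}{(1-\omega\mu)y^2+s\mu}.$$
Lengths, densities and derivatives below refer to the angle on the projective line. Let $H=\{|y|\le K\sqrt\mu\}$, with $K$ a large constant chosen below. A step from $H$ removes a fraction
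$$\frac{\omega(2-\omega)(1+y^2)^2}{(\mu+y^2)(\mu^{-1}+y^2)}\ge c(K)>0$$
of the excess loss. Since the loss is monotone, it suffices to obtain any fixed number of visits to $H$ in $O(\sqrt\kappa)$ steps, with probability close to one.

*Densities outside $H$.* Away from $0$, the map $T$ converges smoothly to $B$. Near $0$, the difference $1/T-1/B$ has first derivative $O(\mu/y^2)$ and second derivative $O(\mu/|y|^3)$. Outside $H$, both the supremum norm and the total variation of $\log(T'/B')$ are therefore $O(K^{-2})+o(1)$.

Fix $1<\lambda<1/\max(s,\omega)$ and an integer $n$ with $4\lambda^{-n}\le1/2$. Then choose $K$ large. The points that avoid $H$ at times $0,\dots,n-1$ form finitely many arcs. As $\mu\to0$, these converge to the gaps of the finite set $\bigcup_{i<n}B^{-i}(0)$. We can cut them into arcs $J$ of length at least a constant, on each of which $(T^n)'\ge\lambda^n$ and $\operatorname{Var}_J\log(T^n)'\le1$. For a density $f$,
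$$\operatorname{Var}\Big(\frac{\mathbf 1_Jf}{(T^n)'}\Big)\le\lambda^{-n}\Big(\operatorname{Var}_Jf+3\sup_Jf\Big)\le\tfrac12\operatorname{Var}_Jf+\frac3{|J|}\int_Jf.$$
Let $\mathcal Pf$ be the pushforward of $\mathbf 1_{H^c}f$ by $T$. Summing over the arcs gives $\operatorname{Var}\mathcal P^nf\le\frac12\operatorname{Var}f+C\|f\|_1$. The same argument bounds a single step, with $4$ in place of $\frac12$. Hence, if $\|f\|_1\le1$,
$$\operatorname{Var}\mathcal P^tf\le C\big(2^{-t/n}\operatorname{Var}f+1\big).\tag{12}$$

*One visit.* Fix $\zeta>0$, and suppose that $\|f\|_1\le1$ and $\operatorname{Var}f=O(\sqrt\kappa)$. After $O(\log\kappa)$ steps, (12) bounds the variation by a constant. As long as the surviving mass exceeds $\zeta$, the density is then at least $c(\zeta)$ on some arc of length $c(\zeta)$.

By Lemma 2, the middle third of that arc contains a point that $B$ sends to $0$ in a number of steps bounded in terms of $\zeta$. There are finitely many such points, and their orbits stay away from $0$ before reaching it. Thus a subarc of length at least $c'(\zeta)\sqrt\mu$ enters $H$ under $T$ in the same number of steps. Each bounded block of time removes mass at least $c''(\zeta)\sqrt\mu$. All but mass $\zeta$ therefore enters $H$ by a time $t_*=O_\zeta(\sqrt\kappa)$.

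*Repeated visits.* The entrance points have density $\sum_{t\le t_*}\mathbf 1_H\mathcal P^tf$. By (12), its variation and supremum are $O_\zeta(\sqrt\kappa)$. Write $y=\sqrt\mu\,\xi$. Discarding fixed small neighborhoods of $\xi=0$ and $\xi=\pm\sqrt s$ loses mass at most $\zeta$. On the rest of $H$,
$$\frac1{\sqrt\mu\,T(\sqrt\mu\,\xi)}\longrightarrow-\frac{\xi+s/\xi}{\omega}$$
with all derivatives. There $T$ has a bounded number of monotone branches, and $1/|T'|$ has bounded supremum and variation. After one step, the retained density again has variation $O_\zeta(\sqrt\kappa)$.

The time until the next visit depends only on the current direction, so we can repeat the argument. Each repetition takes $O(\sqrt\kappa)$ steps and loses mass at most $2\zeta$. The number of visits required depends only on $\omega$ and $\delta$. Choosing $\zeta$ small enough completes the proof. ∎
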